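# Separation of granules and the exact Hölder exponent in Mañé's embedding theorem for Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** How stably can a point of a compact set $X$ in a Banach space be recovered from $k$ linear measurements? Suppose that $X$ has box-counting dimension at most $d<k/2$ and thickness exponent at most $\tau$. In 1999, Hunt and Kaloshin stated that almost every measurement map has a Hölder inverse with any exponent below $(1-2d/k)/(1+\tau)$. Their argument was later found to work only in Hilbert spaces, and the correct exponent remained unknown. We prove that it is
$$\Big(1-\frac{2d}{k}\Big)\max\Big\{\frac1{1+d},\ \frac{2-\tau}{2+\tau}\Big\}.$$
This value is exact for every $k>2d$. In particular, the Banach space statement of 1999 is false, and $\tau=2$ is the threshold at which thickness stops giving information. We also prove that the dual thickness never exceeds the box-counting dimension, and that the Hunt–Kaloshin exponent for Hilbert spaces is exact for every $k$. The proofs replace points by granules and separate the granules by few linear functionals.

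**Keywords:** stochastic separation; granules; Kolmogorov widths; quasiorthogonality; box-counting dimension; thickness exponent; prevalence

## 1. Introduction

### 1.1. Recovery from Finitely Many Measurements

Attractors of many dissipative equations are compact sets of finite dimension in infinite-dimensional spaces. Finitely many generic linear measurements distinguish all points of such a set. Measurements have errors, so we also need an estimate
$$\|x-y\|\le C\,|Lx-Ly|^{\theta}\qquad(x,y\in X)\tag{1}$$
for the measurement map $L$.

The admissible exponents $\theta$ depend on two characteristics of $X$. The box-counting dimension $d_B(X)$ describes the number of small balls needed to cover $X$. The thickness exponent $\tau(X)$ describes the decay of its Kolmogorov widths.

Let $d=d_B(X)$, $\tau=\tau(X)$ and $k>2d$. In a Hilbert space, almost every linear map into $\mathbb R^k$ satisfies (1) when $\theta<(1-2d/k)/(1+\tau/2)$ [5]. For Banach spaces, the same paper states this result with $1+\tau$ in the denominator. Robinson [6] found a gap in that proof. He recovered the statement with a different quantity, the dual thickness $\tau^*(X)$, in place of $\tau$. To the best of our knowledge, the following questions have remained open:

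- Is the original Banach space statement true?
- Does the thickness control $\theta$ when $\tau\ge1$?
- Is $\tau^*(X)\le d_B(X)$?
- What is the best exponent for given $d$, $\tau$ and $k$?

We answer all four.

### 1.2. Granules and Correctors

Our interest in decaying widths comes from the work of Gorban, Grechuk, Mirkes, Stasenko and Tyukin [1] on the correction of errors of AI systems. They observe that, for separation by linear functionals, a whole *granule* can be treated as one point. A granule is either a small ball or a body of large diameter whose widths decay. Errors are removed by *correctors*: each corrector is one explicit functional, and the earlier functionals are left unchanged.

Embeddings are not considered in [1], but (1) is a separation problem at every scale. The two kinds of granules correspond to the two terms of our formula. Small balls, separated by successive correctors, give $1/(1+d)$. Decaying widths, after whitening, give $(2-\tau)/(2+\tau)$. Quasiorthogonality, which drives the separation theorems of [1], shows that neither term can be improved.

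### 1.3. Bibliographic Comments

- *Embedding theorems.* Generic injectivity is due to Mañé [2]. Hölder inverses were obtained in [3] for Euclidean spaces and in [4] for Hilbert spaces. Explicit exponents in infinite dimension first appeared in [5]. The book [7] gives a full account. Our passage from one scale to all scales (Section 3.4) is the argument of [5].
- *Banach spaces.* The closest work is that of Robinson [6] and of Margaris and Robinson [8]. The elementary bound $\tau^*\le2d_B$, combined with [6], gives the factor $1/(1+2d)$. For $\tau<1$, the factor $(1-\tau)/(1+\tau)$ is obtained in [8].
- *Sharpness.* Orthogonal sequences give obstructions in the limit $k\to\infty$ [3,5,9]. In $c_0$ they exclude exponents above $1/(1+d)$. The factor $1-2d/k$ on its own is familiar from finite-dimensional examples [3,5]. Our example adds a fine structure to an orthogonal sequence so that the two losses multiply.
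- *Borrowed tools.* The counting in Theorem 2 adapts the girth argument for greedy spanners [11]. Lemma 1 is the standard proof of the Kadec–Snobar theorem [12] from John's theorem [13]. Lemma 2 is the classical link between quasiorthogonal systems [14] and the widths of the octahedron [15].

### 1.4. The Structure of the Paper

Section 2 contains the definitions and the main theorem. Section 3 proves the separation theorems and the positive part of the main theorem. Section 4 constructs the extremal sets. Section 5 summarises the answers, and Section 6 discusses their scope.

## 2. Thickness, Prevalence and the Exact Exponent

Throughout, $B$ is a real Banach space, $X\subset B$ is a non-empty compact set, and $|\cdot|$ is a Euclidean norm. Positive constants $C,c$ may change from line to line but never depend on the scale.

**Definition 1.** Let $N(X,\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ that cover $X$. Let $n(X,\varepsilon)$ be the least $n\ge1$ such that $X$ lies within distance $\varepsilon$ of a linear subspace of dimension at most $n$. Put
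$$d_B(X)=\limsup_{\varepsilon\to0}\frac{\log N(X,\varepsilon)}{\log(1/\varepsilon)},\qquad \tau(X)=\limsup_{\varepsilon\to0}\frac{\log n(X,\varepsilon)}{\log(1/\varepsilon)}.$$

**Definition 2** ([6]). For $\gamma>0$, let $n_\gamma(X,\varepsilon)$ be the least $n\ge1$ for which some subspace $U\subset B^*$ of dimension at most $n$ has the following property. Whenever $x,y\in X$ and $\|x-y\|\ge\varepsilon$, some $\psi\in U$ of norm one satisfies $|\psi(x-y)|\ge\varepsilon^{1+\gamma}$. The *dual thickness* is
$$\tau^*(X)=\lim_{\gamma\to0}\ \limsup_{\varepsilon\to0}\frac{\log n_\gamma(X,\varepsilon)}{\log(1/\varepsilon)}.$$

A map is *$\theta$-stable* on $X$ if it satisfies (1) for some $C$. The $\theta$-stable bounded linear maps form an $F_\sigma$ set, which decreases as $\theta$ grows.

"Almost every" refers to prevalence [10]. A Borel property holds for *almost every* bounded linear map $B\to\mathbb R^k$ if there is a random linear map $L$ with compactly supported law such that, for each fixed bounded linear $L_0$, the map $L_0+L$ has the property with probability one.

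For $d,\tau>0$ and an integer $k>2d$, put
$$\beta=\begin{cases}\min\Big\{d,\dfrac{2\tau}{2-\tau}\Big\},&\tau<2,\\[2mm] d,&\tau\ge2,\end{cases}\qquad\qquad \theta_*=\frac{1-2d/k}{1+\beta}.\tag{2}$$
This $\theta_*$ is the number displayed in the abstract.

**Theorem 1.** *Let $d,\tau>0$ and let $k>2d$ be an integer.*

*(a) Let $X$ be a compact subset of a Banach space $B$ with $d_B(X)\le d$ and $\tau(X)\le\tau$. If $0<\theta<\theta_*$, then almost every bounded linear map $B\to\mathbb R^k$ is $\theta$-stable on $X$.*

*(b) There is a compact set $X\subset c_0$ with $d_B(X)\le d$ and $\tau(X)\le\tau$ on which almost every bounded linear map $c_0\to\mathbb R^k$ fails to be $\theta$-stable for all $\theta>\theta_*$. Moreover, no bounded linear map into a Euclidean space of any finite dimension is $\theta$-stable on $X$ with $\theta>1/(1+\beta)$.*

Part (a) is proved in Section 3.4 and part (b) in Section 4.1. Table 1 compares the exponents.

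**Table 1.** Limits of the exponents as $k\to\infty$, for $d=10$.

| $\tau$ | 0.5 | 0.9 | 1.5 | 2 |
|---|---|---|---|---|
| $1/(1+2d)$, from [6] | 0.048 | 0.048 | 0.048 | 0.048 |
| $(1-\tau)/(1+\tau)$, from [8] | 0.333 | 0.053 | none | none |
| **Exact value $1/(1+\beta)$** | **0.600** | **0.379** | **0.143** | **0.091** |
| $1/(1+\tau)$, stated in [5] | 0.667 | 0.526 | 0.400 | 0.333 |

## 3. Stochastic Separation of Granules in Banach Spaces

### 3.1. Correctors for a Finite Set

One can separate $N$ points pairwise by taking a Hahn–Banach functional for each pair. This uses about $N^2$ functionals and leads to the bound $\tau^*\le2d_B$. If the margin is reduced by a constant factor, almost linearly many functionals suffice.

**Theorem 2.** *Let $x_1,\dots,x_N\in B$, let $\varepsilon>0$, and let $t\ge1$ be an integer. There is a set $\mathcal F\subset B^*$ of at most $N^{1+1/t}+N$ functionals of norm one such that*
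$$\|x_i-x_j\|\ge\varepsilon\quad\Longrightarrow\quad |f(x_i-x_j)|\ge\frac{\varepsilon}{2t}\ \text{ for some } f\in\mathcal F.\tag{3}$$

*Proof.* Start with $\mathcal F=\emptyset$. Call a pair $\{i,j\}$ an *error* if it violates (3). While an error exists, choose one and add to $\mathcal F$ a corrector: a functional $f$ of norm one with $f(x_i-x_j)=\|x_i-x_j\|$. Also join $i$ and $j$ by an edge. A corrected pair never becomes an error again, so the process stops. The result is a simple graph with one edge for each corrector.

This graph has no cycle of length at most $2t$. Suppose that it has one, and let $f$ be the corrector of the *earliest* edge of the cycle. The increment of $f$ along that edge has modulus at least $\varepsilon$, and the increments around the cycle sum to zero. Hence the increment along some other edge of the cycle has modulus at least $\varepsilon/(2t)$. That edge was not an error once $f$ had been added, so it could not have been chosen later.

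It remains to count the edges. Repeatedly delete vertices of degree at most $N^{1/t}+1$. Suppose that a non-empty subgraph survives. Then more than $N$ non-backtracking walks of length $t$ start from any of its vertices. Two of these walks have the same endpoint, which gives a cycle of length at most $2t$. So all vertices are deleted, and the number of edges is at most $N(N^{1/t}+1)$. $\square$

For example, a million points form about $5\times10^{11}$ pairs. With $t=6$, at most $1.1\times10^7$ correctors give the margin $\varepsilon/12$, whatever the norm and the dimension.

### 3.2. Spherical Granules

The margin in (3) allows us to replace the points by balls.

**Corollary 1.** *Let $a>d_B(X)$. There are $C,c>0$ with the following property. For every $\varepsilon\in(0,1)$ there are $M\le C\varepsilon^{-a}$ functionals $f_1,\dots,f_M$ of norm one such that*
$$x,y\in X,\quad \|x-y\|\ge\varepsilon\quad\Longrightarrow\quad|f_i(x-y)|\ge c\varepsilon\ \text{ for some } i.\tag{4}$$
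*In particular, $\tau^*(X)\le d_B(X)$.*

*Proof.* Fix $t$ with $(1+1/t)d_B(X)<a$. Cover $X$ by $N=N(X,\rho)$ balls of radius $\rho=\varepsilon/(16t)$. Apply Theorem 2 to their centres, with $\varepsilon/2$ in place of $\varepsilon$. This gives $M\le2N^{1+1/t}\le C\varepsilon^{-a}$ functionals.

If $\|x-y\|\ge\varepsilon$, the centres of the balls containing $x$ and $y$ are at least $\varepsilon/2$ apart. Therefore, for some $i$,
$$|f_i(x-y)|\ge\frac{\varepsilon}{4t}-2\rho=\frac{\varepsilon}{8t}.$$

For each $\gamma>0$ and all small $\varepsilon$, the span of the $f_i$ is admissible in Definition 2. Hence $\tau^*(X)\le a$, and we let $a$ decrease to $d_B(X)$. $\square$

The number of measurements must not depend on the scale, so we mix the functionals at random.

**Definition 3.** The set $X$ is *stochastically separable with cost $b$* if there is a constant $C$ with the following property. For every sufficiently small $\varepsilon$ there is a random functional $\varphi$, with values in the unit ball of a finite-dimensional subspace of $B^*$, such that $\varphi(x-y)$ has a probability density bounded by $C\varepsilon^{-1-b}$ whenever $x,y\in X$ and $\|x-y\|\ge\varepsilon$.

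Recall that $B^*$ has *type* $q\in[1,2]$ if, for some constant $K$ and independent random signs,
$$\mathbb E\Big\|\sum_i\pm f_i\Big\|\le K\Big(\sum_i\|f_i\|^q\Big)^{1/q}$$
for all finite families $f_i\in B^*$. Every Banach space has type $1$.

**Theorem 3.** *If $B^*$ has type $q$, then $X$ is stochastically separable with any cost $b>d_B(X)/q$. In particular, any cost $b>d_B(X)$ is possible in every Banach space.*

*Proof.* Apply Corollary 1 with $a=qb$. We may assume $M\ge1$, since otherwise there is no pair to separate. Let $S=\sum_i\xi_if_i$, where the $\xi_i$ are independent and uniform on $[-1,1]$.

Let $\|x-y\|\ge\varepsilon$. By (4), one summand of $S(x-y)$ has density at most $1/(2c\varepsilon)$, and hence so does the sum.

Conditioning on the moduli $|\xi_i|$ gives $\mathbb E\|S\|\le KM^{1/q}$. So the event $\|S\|\le2KM^{1/q}$ has probability at least $1/2$. Condition on this event, which at most doubles densities, and put $\varphi=S/(2KM^{1/q})$. Then $\|\varphi\|\le1$, and the density of $\varphi(x-y)$ is at most $CM^{1/q}/\varepsilon\le C\varepsilon^{-1-b}$. $\square$

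### 3.3. Granules with Decaying Widths

Now we treat the whole of $X$ as one granule and use only its widths.

**Theorem 4.** *If $\tau(X)<2$, then $X$ is stochastically separable with any cost*
$$b>\frac{2\tau(X)}{2-\tau(X)}.$$

The proof uses a whitening map for a finite-dimensional subspace.

**Lemma 1.** *Let $V\subset B$ be a subspace of dimension $n\ge1$. There is a linear map $T:B\to\mathbb R^n$ such that*
$$|Tv|\ge\|v\|\quad(v\in V),\qquad |Tx|\le\sqrt n\,\|x\|\quad(x\in B).$$

*Proof.* By John's theorem [13], $V$ can be identified with $\mathbb R^n$ so that $\|v\|\le|v|$ and
$$v=\sum_i c_i\langle u_i,v\rangle u_i\qquad(v\in V).$$
Here the sum is finite, $c_i>0$, $|u_i|=1$, and each functional $\langle u_i,\cdot\rangle$ has norm one on $(V,\|\cdot\|)$. Taking traces gives $\sum_i c_i=n$.

Extend these functionals to $f_i\in B^*$ of norm one, and put $Tx=\sum_i c_if_i(x)u_i$. Then $Tv=v$ on $V$. For $|w|=1$, the Cauchy–Schwarz inequality gives
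$$\langle Tx,w\rangle\le\Big(\sum_i c_if_i(x)^2\Big)^{1/2}\Big(\sum_i c_i\langle u_i,w\rangle^2\Big)^{1/2}\le\sqrt n\,\|x\|.\qquad\square$$

*Proof of Theorem 4.* Write $b=2\sigma/(2-\sigma)$ with $\tau(X)<\sigma<2$, and put $\eta=(\varepsilon/8)^{2/(2-\sigma)}$. For small $\varepsilon$, the set $X$ lies within $\eta$ of a subspace $V$ whose dimension $n\ge1$ satisfies
$$n\le\eta^{-\sigma}=(\varepsilon/8)^{-b},\qquad\text{and hence}\qquad \eta\sqrt n\le\varepsilon/8.$$

Take $T$ from Lemma 1. Let $z=x-y$, where $x,y\in X$ and $\|z\|\ge\varepsilon$. Write $z=v+w$ with $v\in V$ and $\|w\|\le2\eta$. Then
$$|Tz|\ge\|v\|-\sqrt n\,\|w\|\ge\varepsilon-2\eta-2\eta\sqrt n\ge\varepsilon/2.$$

Let $g$ be a standard Gaussian vector in $\mathbb R^n$ conditioned on $|g|^2\le2n$. By Markov's inequality, this event has probability at least $1/2$. Put
$$\varphi(x)=\frac{\langle g,Tx\rangle}{\sqrt2\,n}.$$
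Then $\|\varphi\|\le1$, and the density of $\varphi(z)$ is at most
$$\frac{2\sqrt2\,n}{\sqrt{2\pi}\,|Tz|}\le\frac{3n}{\varepsilon}\le C\varepsilon^{-1-b}.\qquad\square$$

### 3.4. From One Scale to All Scales

**Proposition 1.** *Let $X$ be stochastically separable with cost $b>0$, and let*
$$0<\theta<\frac{1-2d_B(X)/k}{1+b}.$$
*There is a random linear map $L:B\to\mathbb R^k$ with compactly supported law such that, for every Lipschitz map $F:X\to\mathbb R^k$, the map $F+L$ is almost surely $\theta$-stable on $X$.*

*Proof.* Choose $a>d_B(X)$ with
$$(k-2a)/\theta>k(1+b).\tag{5}$$
Put $\varepsilon_m=2^{-m}$ and $\delta_m=\varepsilon_m^{1/\theta}$. For $m\ge m_0$, take $k$ copies $\varphi_{m,1},\dots,\varphi_{m,k}$ of the random functional of Definition 3 at scale $\varepsilon_m$. Let all the copies be independent, and define
$$L=\sum_{m\ge m_0}m^{-2}(\varphi_{m,1},\dots,\varphi_{m,k}).$$
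The series converges uniformly on a product of compact balls. Hence the law of $L$ has compact support, and $\|L\|\le2\sqrt k$. The map $G=F+L$ therefore has a non-random Lipschitz bound $\Lambda$.

Let $P_m=\{(x,y)\in X^2:\|x-y\|\ge\varepsilon_m\}$. Call the scale $m$ *bad* if $|G(x)-G(y)|\le\delta_m$ for some pair in $P_m$.

Cover $X$ by at most $C\delta_m^{-a}$ balls of radius $\delta_m$. From each product of two such balls that meets $P_m$, select one pair of $P_m$. If $m$ is bad, some selected pair satisfies
$$|G(x)-G(y)|\le(1+4\Lambda)\delta_m.$$

Fix a selected pair and condition on the functionals of all other scales. The $k$ coordinates of $G(x)-G(y)$ are then independent, with densities at most $Cm^2\varepsilon_m^{-1-b}$. The union bound gives
$$\mathbb P(m\text{ is bad})\le C\delta_m^{-2a}\big(m^2\delta_m\varepsilon_m^{-1-b}\big)^k=Cm^{2k}\,\varepsilon_m^{(k-2a)/\theta-k(1+b)}.$$
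By (5), these probabilities are summable. Almost surely there is $m_1$ such that no $m\ge m_1$ is bad.

For distinct $x,y\in X$, take the least $m\ge m_1$ with $\varepsilon_m\le\|x-y\|$. With $C_1=\max\{2,\operatorname{diam}X/\varepsilon_{m_1}\}$, we obtain
$$\|x-y\|\le C_1\varepsilon_m=C_1\delta_m^\theta\le C_1|G(x)-G(y)|^\theta.\qquad\square$$

*Proof of Theorem 1(a).* Choose $b>\beta$ with $\theta<(1-2d/k)/(1+b)$. By Theorem 3 or Theorem 4, $X$ is stochastically separable with cost $b$. Apply Proposition 1 with $F=L_0$. $\square$

## 4. Extremal Sets with a Hierarchical Structure

### 4.1. The Sharpness Theorem

Let $2\le p\le\infty$ and $1/p+1/q=1$. Write $E=\ell_p$ for $p<\infty$ and $E=c_0$ for $p=\infty$, so that $E^*=\ell_q$.

**Theorem 5.** *Let $0<a\le d<k/2$, and put $b=a/q$ and $\theta_0=(1-2d/k)/(1+b)$. There is a compact set $X\subset E$ with the following properties.*

1. *$d_B(X)\le d$.*
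2. *$\tau(X)\le a$. If $p=\infty$, then $\tau(X)\le2a/(2+a)$.*
3. *No bounded linear map from $E$ into any $\mathbb R^l$ is $\theta$-stable on $X$ with $\theta>1/(1+b)$.*
4. *Almost every bounded linear map $E\to\mathbb R^k$ fails to be $\theta$-stable on $X$ for all $\theta>\theta_0$.*

The proof occupies Sections 4.2–4.4. We first record the consequences.

*Proof of Theorem 1(b).* Take $p=\infty$ and $a=\beta$. Then $b=\beta$ and $\theta_0=\theta_*$. By (2), $\beta\le d$ and $2\beta/(2+\beta)\le\tau$. $\square$

**Corollary 2.** *In Banach spaces, the condition $0<\theta<(1-2d_B(X)/l)/(1+\tau(X))$ does not guarantee even one $\theta$-stable bounded linear map into $\mathbb R^l$.*

*Proof.* Take $p=\infty$, $a=d=1$ and $k=3$. Then $d_B(X)\le1$ and $\tau(X)\le2/3$, so for $l\ge13$ the condition admits some $\theta>1/2$. Property 3 excludes every such $\theta$. $\square$

**Corollary 3.** *For every integer $k>2d$, each of the following numbers is the supremum of the exponents guaranteed for almost every linear map:*

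- *$(1-2d/k)/(1+\tau/2)$, for compact sets in $\ell_2$ with $d_B(X)\le d$ and $\tau(X)\le\tau$, where $0<\tau\le d$;*
- *$(1-2d/k)/(1+d/q)$, for compact sets in $\ell_p$ with $d_B(X)\le d$, where $2\le p<\infty$.*

*Proof.* In the first case, the positive statement is the Hilbert space theorem of [5] quoted in Section 1.1. In the second case, it follows from Theorem 3 and Proposition 1, because $\ell_q$ has type $q$. For sharpness, apply Theorem 5 with $a=\tau$ and with $a=d$, respectively. $\square$

### 4.2. The Construction

The set $X$ is a union of layers. Each layer consists of many clusters placed along different coordinate axes, and all clusters of a layer have the same fine structure.

The parameters of layer $m$ are
$$\varepsilon=2^{-m},\qquad N=\lceil\varepsilon^{-a}\rceil,\qquad s=m^3\varepsilon^{1+b+2a/k},\qquad\delta=\varepsilon^{1/\theta_0}.$$
Here $N$ is the number of clusters, $s$ is their size and $\delta$ is their resolution. We omit the index $m$ when the layer is fixed.

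Since $\delta^{k-2d}=\varepsilon^{k(1+b)}$, we have
$$(s/\delta)^{k/2}=m^{3k/2}\,\varepsilon^{a}\,\delta^{-d}.\tag{6}$$
As $\delta<\varepsilon$ and $a\le d$, this gives $s>\delta$. We use only layers $m\ge m_0$, where $m_0\ge1$ is so large that $N\ge4$ and $ks\le\varepsilon$ for all of them.

Identify the span of the first $k$ unit vectors of $E$ with $\mathbb R^k$. Split the remaining unit vectors into disjoint blocks. The block of layer $m$ consists of $N$ vectors, denoted $e_1,\dots,e_N$.

Let $J=\lceil\log_2(s/\delta)\rceil$. Define two finite symmetric subsets of $\mathbb R^k$:
$$A_0=\Big\{s\sum_{\substack{1\le i\le J\\ i\text{ even}}}2^{-i}\omega_i\Big\},\qquad A_1=\Big\{s\sum_{\substack{1\le i\le J\\ i\text{ odd}}}2^{-i}\omega_i\Big\},$$
where the digits $\omega_i$ range over $\{-1,1\}^k$. Signed binary expansion shows that
$$\text{every }v\in[-s,s]^k\text{ is within }\delta\text{, in each coordinate, of a point of }A_0-A_1.\tag{7}$$

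Put $A=A_0\cup A_1$ and
$$X_m=\bigcup_{j=1}^N(\varepsilon e_j+A),\qquad X=\{0\}\cup\bigcup_{m\ge m_0}X_m.$$
Each $X_m$ is finite and lies in the ball of radius $2\varepsilon$ about the origin. Hence $X$ is compact.

### 4.3. Dimension and Thickness

*Proof of property 1.* Keeping only the digits with $i\le j$ moves a point of $A$ by at most $ks2^{-j}$ and leaves at most $C2^{kj/2}$ points. Therefore
$$N(A,\rho)\le C(s/\rho)^{k/2}\quad(0<\rho\le s),\qquad \#A\le C(s/\delta)^{k/2}.$$

We claim that $N(X_m,\rho)\le Cm^{3k/2}\rho^{-d}$ for $0<\rho\le2\varepsilon$. There are three ranges.

- If $\rho\le\delta$, then (6) gives $\#X_m\le Cm^{3k/2}\delta^{-d}\le Cm^{3k/2}\rho^{-d}$.
- If $\delta\le\rho\le s$, then (6) and $k/2>d$ give
$$N(X_m,\rho)\le C\varepsilon^{-a}(s/\rho)^{k/2}=Cm^{3k/2}\delta^{-d}(\delta/\rho)^{k/2}\le Cm^{3k/2}\rho^{-d}.$$
- If $s\le\rho\le2\varepsilon$, then $N(X_m,\rho)\le C\varepsilon^{-a}\le C\rho^{-d}$.

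For a given $\rho$, one ball covers all layers with $2\varepsilon\le\rho$. The other layers have $m=O(\log(1/\rho))$. Summing over them gives $d_B(X)\le d$. $\square$

In the maximum norm, the unit vectors lie close to a subspace of small dimension.

**Lemma 2.** *Let $N\ge2$ and $0<\kappa<1$. There are $g_1,\dots,g_N\in\mathbb R^N$ with $\|g_j\|_\infty=1$ and $\|g_j-e_j\|_\infty\le\kappa$ whose span has dimension at most $n=\lceil4\kappa^{-2}\ln N\rceil$.*

*Proof.* Choose $u_1,\dots,u_N$ independently and uniformly from $n^{-1/2}\{-1,1\}^n$. For $i\ne j$, Hoeffding's inequality gives
$$\mathbb P\big(|\langle u_i,u_j\rangle|>\kappa\big)\le2e^{-n\kappa^2/2}\le2N^{-2}.$$
There are fewer than $N^2/2$ pairs, so some choice satisfies $|\langle u_i,u_j\rangle|\le\kappa$ for all $i\ne j$. Let the $g_j$ be the columns of its Gram matrix. $\square$

*Proof of property 2.* Fix a small accuracy $\eta$. The layers with $\varepsilon\le\eta$ lie within $\eta$ of $\mathbb R^k$. The blocks of the other layers have total dimension at most $C\eta^{-a}$. Hence $\tau(X)\le a$.

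Now let $p=\infty$ and $\varepsilon>\eta$. We can use either the whole block or Lemma 2 with $\kappa=\eta/\varepsilon$. So the vectors $\varepsilon e_j$ of layer $m$ lie within $\eta$ of a subspace of dimension at most
$$Cm\min\big\{\varepsilon^{-a},(\varepsilon/\eta)^2\big\}\le Cm\,(\varepsilon^{-a})^{\frac2{2+a}}\big((\varepsilon/\eta)^2\big)^{\frac a{2+a}}=Cm\,\eta^{-\frac{2a}{2+a}}.$$
There are $O(\log(1/\eta))$ such layers. The sum of these subspaces and $\mathbb R^k$ approximates $X$ within $\eta$. Hence $\tau(X)\le2a/(2+a)$. $\square$

### 4.4. Collisions of Clusters

Let $L_0:E\to\mathbb R^l$ be bounded and linear. Its rows belong to $\ell_q$, so the sum of $|L_0e_j|^q$ over a block is bounded independently of $m$. Consequently,
$$|L_0e_j|\le CN^{-1/q}\quad\text{for at least }N/2\text{ indices }j\text{ in each block.}\tag{8}$$

*Proof of property 3.* Take two indices $i\ne j$ from (8) and any $\alpha\in A$. The points $x=\varepsilon e_i+\alpha$ and $y=\varepsilon e_j+\alpha$ satisfy
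$$\|x-y\|\ge\varepsilon,\qquad|L_0(x-y)|\le C\varepsilon^{1+b}.$$
Letting $m\to\infty$ in (1) gives $\theta(1+b)\le1$. $\square$

*Proof of property 4.* The proof has three steps. We define a random perturbation, show that it brings the centres of two clusters close together, and then use the fine structure to cancel the remaining gap.

*Step 1: the perturbation.* On $\mathbb R^k$, let $L$ be a matrix with independent entries uniform on $[-1,1]$. On the block of layer $m$, let each $Le_j$ be uniform in $[-r,r]^k$, where
$$r=m^{-2}N^{-1/q}.$$
All these choices are independent. On that block, each row of $L$ has $\ell_q$ norm at most $m^{-2}$. So $L$ is bounded and its law has compact support.

Fix a bounded linear map $L_0:E\to\mathbb R^k$ and put $G=L_0+L$. The restriction $G_0$ of $G$ to $\mathbb R^k$ is almost surely invertible.

*Step 2: close centres.* The ball in (8) has radius $Cm^2r$, so it is covered by $Cm^{2k}$ cubes of side $r$. One of these cubes, $Q$, contains $L_0e_j$ for $\nu\ge cNm^{-2k}$ indices $j$. Note that $\nu\to\infty$ as $m\to\infty$.

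For each such index, $Q\subset L_0e_j+[-r,r]^k$. Thus $Ge_j$ falls in $Q$ with probability $2^{-k}$, and in that case it is uniform in $Q$. With probability tending to one, the number $u$ of these vectors that fall in $Q$ is at least $2^{-k-1}\nu$.

Cut $Q$ into $h^k$ equal cubes, where $h=\lceil\nu^{2/k}\rceil$, so that $h^k\le2^k\nu^2$. The probability that $u$ independent uniform points occupy distinct small cubes is at most
$$\exp\Big(-\frac{u(u-1)}{2h^k}\Big).$$
For $u\ge2^{-k-1}\nu$ and large $m$, this is bounded away from one.

Hence, for all large $m$ and with probability at least $c>0$, there are $i\ne j$ in block $m$ with
$$\varepsilon\,|Ge_i-Ge_j|\le\frac{\sqrt k\,\varepsilon r}{h}\le Cm^2\varepsilon N^{-1/q-2/k}\le\frac{Cs}{m}.\tag{9}$$
These events are independent for different $m$. By the second Borel–Cantelli lemma, almost surely (9) occurs in infinitely many layers.

*Step 3: cancellation.* Fix an outcome for which $G_0$ is invertible and (9) occurs infinitely often. Constants may now depend on this outcome. In a layer where (9) holds, put
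$$v=-\varepsilon\,G_0^{-1}(Ge_i-Ge_j).$$
For large $m$ we have $v\in[-s,s]^k$. By (7), there are $\alpha_0\in A_0$ and $\alpha_1\in A_1$ with $|\alpha_0-\alpha_1-v|\le\sqrt k\,\delta$.

The points $x=\varepsilon e_i+\alpha_0$ and $y=\varepsilon e_j+\alpha_1$ belong to $X$ and satisfy
$$\|x-y\|\ge\varepsilon,\qquad|G(x-y)|=|G_0(\alpha_0-\alpha_1-v)|\le C\delta=C\varepsilon^{1/\theta_0}.$$
Since $\varepsilon$ can be arbitrarily small, (1) fails for $G$ whenever $\theta>\theta_0$. This completes the proof of Theorem 5. $\square$

### 4.5. Thickness Does Not Bound Dual Thickness

Zero thickness implies zero dual thickness [6]. This implication has no quantitative extension, so Theorem 1(a) cannot be obtained by estimating $\tau^*$ alone.

**Proposition 2.** *For all $d,\tau>0$ there is a compact set $Y\subset c_0$ with $\tau(Y)\le\tau$ and $\tau^*(Y)=d_B(Y)=d$.*

*Proof.* For each $\varepsilon=2^{-m}$, $m\ge1$, take a separate block of $N=\lceil\varepsilon^{-d}\rceil$ coordinates. Apply Lemma 2 in this block with $\kappa=\varepsilon^{\tau/2}$. Let $Y$ consist of $0$ and all the points $\varepsilon g_j$. Layer $m$ has $N$ points of norm $\varepsilon$ and spans at most $Cm\varepsilon^{-\tau}$ dimensions. Hence $d_B(Y)\le d$ and $\tau(Y)\le\tau$.

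Fix $0<\gamma<\tau/2$, and let $U\subset\ell_1$ be admissible in Definition 2 at scale $\varepsilon=2^{-m}$. The pair $\varepsilon g_j$, $0$ gives $\psi_j\in U$ of norm one with $\psi_j(g_j)\ge\varepsilon^\gamma$. For large $m$,
$$\psi_j(e_j)\ge\varepsilon^\gamma-\kappa\ge\varepsilon^\gamma/2.$$

The $N\times N$ matrix $(\psi_j(e_i))_{j,i}$ has absolute row sums at most one, so its eigenvalues have modulus at most one. Its trace is therefore at most its rank, which is at most $\dim U$. This gives $\dim U\ge N\varepsilon^\gamma/2$.

Letting $m\to\infty$ and then $\gamma\to0$, we obtain $\tau^*(Y)\ge d$. Corollary 1 gives $\tau^*(Y)\le d_B(Y)\le d$. $\square$

## 5. Conclusions

The four questions of Section 1.1 have the following answers.

- The Banach space statement with denominator $1+\tau$ is false (Corollary 2).
- A bound $\tau$ on the thickness gives a positive limiting exponent independent of $d$ exactly when $\tau<2$. That exponent is $(2-\tau)/(2+\tau)$.
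- The inequality $\tau^*(X)\le d_B(X)$ holds in every Banach space (Corollary 1). Equality occurs for sets of arbitrarily small thickness (Proposition 2).
- For every $k>2d$, the threshold exponent for almost every linear map is $\theta_*$ from (2).

The same construction shows that the Hilbert space exponent of [5] is exact for every $k>2d$.

## 6. Discussion

The threshold $\tau=2$ has a geometric explanation. Whitening an $n$-dimensional subspace can amplify the approximation error by $\sqrt n$, so the widths are useful when they decay faster than $n^{-1/2}$. Quasiorthogonality shows that this loss is real. In the maximum norm, $N$ unit vectors have widths of order at most $\sqrt{(\log N)/n}$, although every bounded linear map into a fixed $\mathbb R^k$ shrinks half of them by a factor of order $N$.

This has a concrete meaning for recovery in the uniform norm. A compact subset of $C([0,1]^n)$ that is bounded in $C^r$ has thickness at most $n/r$, by piecewise polynomial approximation. If it has finite box-counting dimension and $r>n/2$, Theorem 1 gives the limiting exponent $(2r-n)/(2r+n)$ or better. The thickness estimate of [8] requires $r>n$.

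Two refinements are not addressed here. For a fixed $k$, a specially chosen map may do better than almost every map, although Theorem 1(b) shows that the two worst-case exponents have the same limit as $k\to\infty$. For $\ell_p$ with $2<p<\infty$, we have determined the exponent in terms of $d$, but not its joint dependence on $d$ and $\tau$.
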